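# A SQUARE-ROOT LAW FOR THE SENSITIVITY OF SAMPLE-BASED OPTIMIZATION TO NEW I.I.D. DATA, WITH APPLICATIONS TO RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity estimate is obtained for problems that minimize an average loss over $T$ independent and identically distributed (i.i.d.) observations. If $k\le T/2$ observations are replaced by new ones, the expected $\mathcal L^1$ change of the optimal loss function is at most an absolute constant times $\sqrt k$ times the expected gap between out-of-sample and in-sample performance. The losses must be integrable, but no convexity, smoothness, uniqueness, or growth condition is required.

The estimate is applied to portfolios of $n$ assets that minimize a mixed conditional value-at-risk (CVaR) whose spectrum is Lipschitz and bounded away from zero. The optimal return changes by $O(\sqrt{kn/T})$ if feasible portfolios have bounded variance, and by $O(\sqrt{k\log(2n)/T})$ if short sales are excluded and returns are bounded. In the latter setting, a mixed CVaR with a bounded spectrum is uniformly insensitive to replacing a vanishing fraction of the data if and only if its spectrum is continuous and positive on $(0,1)$. For CVaR itself, uniform stability fails already for $k=1$.

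**Key words.** Risk measure, deviation measure, portfolio optimization, sensitivity analysis, empirical risk minimization, noise stability.

**AMS subject classifications.** 90C31, 90C15, 91G10

## 1. Introduction

Portfolios and regression coefficients are computed from a window of historical data, and the window moves. When $k$ of its $T$ observations are replaced, three questions arise:

- *How much does the optimal value change?* This matters when the minimal risk or error is reported.
- *How far is the old solution from optimality?* This determines whether the problem has to be solved again.
- *How much does the solution change?* This determines how different the investor's position is after rebalancing.

Grechuk & Zabarankin [8] answered the first two questions to first order, by an envelope theorem for deviation, risk, regret, and error measures. They also compared deviation measures by the robustness of their optimal values. The third question is the one behind the observation of Best & Grauer [3] that efficient portfolios react sharply to small changes in the inputs, and behind the study of noise sensitivity by Kondor et al. [10].

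Perturbation theory usually treats the third question under a growth condition on the objective function, see Bonnans & Shapiro [4]. Likewise, Zhou & Yuan [20] obtain limit laws for portfolios that minimize spectral risk measures under smoothness, uniqueness, and curvature assumptions. Such assumptions concern an unknown distribution, and CVaR does not supply them by itself, since it is linear along comonotone returns. Mulumudi et al. [14] discuss its fragility when there is little probability mass near the quantile.

The closest earlier result is due to Caponnetto & Rakhlin [6]. They proved that for a uniformly bounded Donsker class of losses, the diameter of the set of $o(T^{-1/2})$-minimizers of the sample average tends to zero in probability. This gives stability under changes of $o(\sqrt T)$ observations. They obtained a power rate under additional entropy and strong approximation assumptions. Ota [15] gives sharp bounds for near-maximizers of Gaussian processes. For weighted majority functions, Peres [16], improving on Benjamini et al. [2], showed that resampling a fraction $\varepsilon$ of the inputs changes the outcome with probability $O(\sqrt\varepsilon)$.

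This work shows that a square-root law holds for the optimal loss in every integrable sample average problem with i.i.d. data. The argument starts from two known facts. The expected generalization gap equals an average effect of replacing one observation [5, 18], and for exact minimizers this effect has a sign [13]. These facts concern the loss at the replaced observation. The new step is to test both solutions on a third sample, which controls the whole loss function.

The work is organized as follows. Section 2 describes the class of problems. Section 3 proves the square-root law and shows that sampling creates an approximate quadratic growth condition. Section 4 transfers both results to the returns of portfolios that minimize suitable mixed CVaRs, and treats estimated constraints on average over their levels. It also characterizes the noise stable mixed CVaRs with bounded spectra. Section 5 concludes. The appendices contain a technical estimate and the counterexamples.

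## 2. Sample-based problems

**2.1. Losses, optimism, and resampling.** Let $\xi_1,\dots,\xi_T$, $T\ge2$, be i.i.d. with an arbitrary distribution $P$, and let $Q$ be their empirical distribution. Write $\mu f=\int f\,d\mu$ and $[t]_\pm=\max\{0,\pm t\}$. Consider

$$v(Q)=\min_{\ell\in\mathcal G}Q\ell, \tag{1}$$

where $\mathcal G$ is any family of $P$-integrable functions, called *losses*. Two assumptions are made.

**(A1)** The minimum in (1) is attained, and a measurable rule $Q\mapsto\ell_Q$ selects a minimizer. The rule depends on the sample only through $Q$.

**(A2)** $\mathbb E[Q|\ell_Q|]+\mathbb E[P|\ell_Q|]<\infty$.

All suprema and selections below are taken to be measurable. The *optimism* of the rule is

$$b=\mathbb E[(P-Q)\ell_Q]. \tag{2}$$

Changes in losses and returns are measured by the deviation projected from the $\mathcal L^1$ error:

$$\|f\|_\mu=\min_{c\in\mathbb R}\mu|f-c|,\qquad \|f\|_{P,Q}=\max\{\|f\|_P,\|f\|_Q\}. \tag{3}$$

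These are seminorms, and $\|g(f)\|_\mu\le L\|f\|_\mu$ for every $L$-Lipschitz function $g$.

To *resample* $m$ observations is to replace them by independent draws from $P$, at positions chosen independently of the data. Throughout, $Q'$ is obtained from $Q$ by resampling $k$ observations, where $1\le k\le T/2$. Two windows of length $T$ shifted by $k$ periods form such a pair.

**2.2. Error, deviation, and risk measures.** Suppose an error measure is an increasing function of $\mathbb E[e(X)]$, as the $\mathcal L^p$ norms with $p<\infty$ and the Koenker–Bassett error are. Minimizing it, or the deviation projected from it [17], over any set of decisions $x$ is problem (1) with losses $e(\xi^\top x)$ or $e(\xi^\top x-c)$, respectively. This covers least squares, quantile regression, and variance minimization. Any deterministic penalty can be added to the losses.

A mixed CVaR, or spectral risk measure [1], is given by

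$$\mathcal R(X)=\int_{(0,1]}\mathrm{CVaR}_\alpha(X)\,d\lambda(\alpha)=-\int_0^1\phi(s)q_X(s)\,ds,\qquad \phi(s)=\int_{(s,1]}\frac{d\lambda(\alpha)}{\alpha}, \tag{4}$$

where $\lambda$ is a probability measure and $q_X$ is the quantile function. The *spectrum* $\phi$ is nonnegative and nonincreasing. It is always assumed to be bounded and is extended to $[0,1]$ by its one-sided limits. Let $\Psi(s)=\int_0^s\phi$.

For an integrable vector $\xi\in\mathbb R^n$ of rates of return with distribution $\mu$, let $\mathcal R_\mu(x)$ and $F_{x,\mu}$ be the risk and the distribution function of $\xi^\top x$. Define

$$\ell_{x,\mu}(\xi)=\mathcal R_\mu(x)+\int_{\mathbb R}\phi(F_{x,\mu}(t))\big(1\{\xi^\top x\le t\}-F_{x,\mu}(t)\big)\,dt. \tag{5}$$

Up to a constant, this is the usual influence function [7]. It is a Lipschitz function of $t=\xi^\top x$ with derivative $-\phi(F_{x,\mu}(t))$ almost everywhere. Since

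$$\mathcal R_\nu(x)-\mathcal R_\mu(x)=\int\big(\Psi(F_{x,\nu})-\Psi(F_{x,\mu})\big)\,dt$$

and $\Psi$ is concave,

$$\nu\ell_{x,\mu}\ge\mathcal R_\nu(x),\qquad \mu\ell_{x,\mu}=\mathcal R_\mu(x). \tag{6}$$

Consequently, minimizing $\mathcal R_Q(x)$ over any set is problem (1) with the losses (5). Adding $\xi^\top x$ to (5) covers mixed CVaR deviations.

## 3. Square-root law

**3.1. The envelope remainder.** Let $Q\mapsto\ell_Q$ be any rule satisfying A2, not necessarily an optimal one, and put $v(Q)=Q\ell_Q$. For another empirical distribution $R$, let

$$\psi(Q,R)=R\ell_Q-v(R)=v(Q)+(R-Q)\ell_Q-v(R). \tag{7}$$

This is the error of the envelope approximation to $v(R)$. Under A1, it is also the loss of optimality of the old solution, so that $\psi\ge0$. It is the counterpart, for changes in the sample, of the function $\psi$ in [8, §3.4].

**Lemma 3.1.** *If $R$ is obtained from $Q$ by resampling $m$ observations, then $\mathbb E[\psi(Q,R)]=mb/T$.*

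*Proof.* The variables $v(Q)$ and $v(R)$ have the same distribution. By symmetry, $\mathbb E[\ell_Q(\xi_i)]=\mathbb E[Q\ell_Q]$ for every $i$. Hence each resampled position contributes $b/T$ to $\mathbb E[(R-Q)\ell_Q]$. □

The mean of $\psi$ is thus linear in $m$. By contrast, the average of a fixed function fluctuates by at least the order $\sqrt m/T$.

**Lemma 3.2.** *Fix the sample and a $P$-integrable function $f$. Let $R$ be obtained by resampling a uniformly chosen set of $m\le T/2$ observations. Then*

$$\mathbb E|Rf|\ge\frac{\sqrt m}{3T}\,\|f\|_{P,Q}. \tag{8}$$

*Proof.* Suppose the joint distribution of $d_1,\dots,d_m$ is invariant under changes of signs. Khintchine's inequality with the best constant [19] and the Cauchy–Schwarz inequality give

$$\mathbb E\Big|\sum_s d_s\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_s d_s^2\Big)^{1/2}\ge\frac1{\sqrt{2m}}\sum_s\mathbb E|d_s|.$$

We apply this to two couplings $R_1,R_2$ of copies of $R$, using $2\mathbb E|Rf|\ge\mathbb E|(R_1-R_2)f|$.

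First, use the same positions and independent new observations $\zeta_s,\zeta_s'$. Then $T(R_1-R_2)f=\sum_sd_s$ with $d_s=f(\zeta_s)-f(\zeta'_s)$, and $\mathbb E|d_s|\ge\|f\|_P$.

Second, choose distinct positions $i_1,j_1,\dots,i_m,j_m$ uniformly. Put the same new observations at the positions $i_s$ for $R_1$ and at the positions $j_s$ for $R_2$. Now $d_s=f(\xi_{j_s})-f(\xi_{i_s})$. Exchanging $i_s$ and $j_s$ changes the sign of $d_s$ only, and

$$\mathbb E|d_s|\ge T^{-2}\sum_{i,j}|f(\xi_i)-f(\xi_j)|\ge\|f\|_Q.$$

Since $2\sqrt2<3$, (8) follows. □

**3.2. Sensitivity to new observations.**

**Theorem 3.3.** *Under A1 and A2, the change $\Delta=\ell_Q-\ell_{Q'}$ of the optimal loss satisfies*

$$\mathbb E\|\Delta\|_{P,Q}\le9\sqrt k\,b,\qquad \mathbb E|P\Delta|\le5b. \tag{9}$$

*In particular, $\mathbb E\int|\ell_Q-\ell_{Q'}|\,dP\le23\sqrt k\,b$.*

*Proof.* Let $I$ be the set of positions resampled in $Q'$. Obtain $R$ from $Q$ by independently resampling a uniformly chosen set $J$ of $k$ positions. The sample of $R$ agrees with that of $Q'$ outside $I\cup J$. On $I\cup J$, it consists of i.i.d. observations independent of the sample of $Q'$. Therefore $R$ is also obtained from $Q'$ by resampling $N=|I\cup J|\le2k$ observations.

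The value $v(R)$ cancels in the identity

$$R\Delta=\psi(Q,R)-\psi(Q',R).$$

Let $\tau_m$ denote $\mathbb E|\psi|$ when $m$ observations are resampled. Lemma 3.2, applied conditionally on the samples of $Q$ and $Q'$, yields

$$\frac{\sqrt k}{3T}\,\mathbb E\|\Delta\|_{P,Q}\le\mathbb E|R\Delta|\le\tau_k+\mathbb E[\tau_N]. \tag{10}$$

So far, A1 has not been used. Under A1, $\psi\ge0$, and Lemma 3.1 gives $\tau_m=mb/T$. The right-hand side of (10) is then at most $3kb/T$, which proves the first inequality in (9).

Next, $Q\Delta=-\psi(Q',Q)$, so that $\mathbb E|Q\Delta|=kb/T$. Given both samples, the mean of $(R-Q)\Delta$ is $(k/T)(P-Q)\Delta$. Hence $\mathbb E|(P-Q)\Delta|\le4b$, and $\mathbb E|P\Delta|\le5b$. Finally, $P|\Delta|\le2\|\Delta\|_P+|P\Delta|$. □

For $k=1$, the last quantity in Theorem 3.3 is the replace-one form of *hypothesis stability*, which learning theory uses as an assumption for controlling generalization [5, 9]. For exact minimizers, it is therefore a consequence of small optimism.

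For example, binary losses of Vapnik–Chervonenkis dimension $d$ have $b=O(\sqrt{d/T})$ for every $P$, and the change is $O(\sqrt{kd/T})$. Whenever $b=O(T^{-1/2})$, the solution withstands $o(T)$ new observations. If $b=O(1/T)$, the bound improves automatically to $O(\sqrt k/T)$.

**3.3. Quadratic growth created by sampling.** The next theorem controls all approximate minimizers at once. It therefore applies to perturbations that are chosen after the data have been seen. Let

$$U=\sup_{\ell\in\mathcal G}|(P-Q)\ell|,\qquad u=\mathbb E[U].$$

**Theorem 3.4.** *Let A1 and A2 hold, and let $u<\infty$. There is a random variable $K_0\ge0$ with $\mathbb P[K_0>t]\le4u/t$ for all $t>0$ such that the following holds almost surely. For all $K\ge K_0$, all $\varepsilon\in[0,K/2]$, and all $\ell,\ell'\in\mathcal G$ with $Q\ell,\,Q\ell'\le v(Q)+\varepsilon$,*

$$\|\ell-\ell'\|_{P,Q}\le20\big(K+\sqrt{TK\varepsilon}\big). \tag{11}$$

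*Proof.* Let $A$ be the Markov operator that resamples one uniformly chosen observation. It preserves the distribution of the sample. Using $\ell_Q$ as a feasible solution after resampling shows that $Av\le v+U/T$. Since $\mathbb E[v-Av]=0$, the function $g=T[v-Av]_+$ satisfies

$$\mathbb E[g]=T\,\mathbb E[v-Av]_-\le u.$$

Hopf's maximal inequality for measure-preserving Markov operators [11] states that $g^*=\sup_{m\ge1}m^{-1}\sum_{j<m}A^jg$ satisfies $\mathbb P[g^*>t]\le\mathbb E[g]/t$. Thus $K_0=U+g^*$ has the required tail. Also,

$$v-A^mv=\sum_{j<m}A^j(v-Av)\le mg^*/T.$$

Fix the sample and an integer $1\le m\le T/2$, and let $R$ result from $m$ steps of the chain. Given the number $N$ of distinct positions visited, their set is uniform. Moreover, $N\le m$ and $\mathbb E[N]\ge m-\binom m2/T\ge3m/4$. Hence $\mathbb E\sqrt N\ge3\sqrt m/4$, and Lemma 3.2 gives

$$\mathbb E|R(\ell-\ell')|\ge\frac{\sqrt m}{4T}\,\|\ell-\ell'\|_{P,Q}.$$

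On the other hand, $R\ell-v(R)$ is nonnegative, and its mean is

$$Q\ell-v(Q)+\frac{\mathbb E[N]}{T}(P-Q)\ell+(v-A^mv)\le\varepsilon+\frac{mK}{T}.$$

The same holds for $\ell'$. Consequently,

$$\|\ell-\ell'\|_{P,Q}\le8T\varepsilon/\sqrt m+8K\sqrt m.$$

Take $m=1$ if $T\varepsilon\le K$, and $m=\lfloor T\varepsilon/K\rfloor$ otherwise. □

For a uniformly bounded Donsker class, $u=O(T^{-1/2})$. Since $|P(\ell-\ell')|\le\varepsilon+2U$, the $\mathcal L^1(P)$ diameter of the set of $\varepsilon$-minimizers is $O_{\mathbb P}(T^{-1/2}+T^{1/4}\sqrt\varepsilon)$ for $\varepsilon\le T^{-1/2}$. This recovers the convergence theorem of [6] and adds a rate with no further hypothesis. Theorem 3.4 itself does not require the Donsker property.

## 4. Portfolio optimization with mixed CVaR

**4.1. From losses to portfolio returns.** Let $\xi\in\mathbb R^n$ be square integrable, let $X_0\subset\mathbb R^n$ be compact, and let

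$$x(Q)\in\arg\min_{x\in X_0}\mathcal R_Q(x). \tag{12}$$

By (6), A1 and A2 hold with $\ell_Q=\ell_{x(Q),Q}$. Write $X=\xi^\top x(Q)$ and $X'=\xi^\top x(Q')$ for the two optimal returns, regarded as functions of $\xi$.

Put $\bar\xi=\xi-\mathbb E[\xi]$ and $M=\max_{x\in X_0}|\bar\xi^\top x|$. With independent standard normal $g_i$, the size of the problem is measured by

$$\omega=\mathbb E\max_{x\in X_0}\Big|\frac1T\sum_{i=1}^Tg_i\bar\xi_i^\top x\Big|+\sqrt{\frac{\mathbb E[M^2]}{T}}. \tag{13}$$

There are two basic cases.

- If $\sigma(\xi^\top x)\le1$ on $X_0$, then $\omega\le2\sqrt{n/T}$, by whitening $\xi$ and applying the Cauchy–Schwarz inequality.
- In the *bounded long-only case*, $\xi\in[-1,1]^n$ and $X_0$ is a closed convex subset of the unit simplex. The standard bound for a Gaussian maximum then gives $\omega\le C\sqrt{\log(2n)/T}$ with an absolute constant $C$.

Define

$$d(\mu,\nu)=\sup\big\{|(\mu-\nu)[c-\xi^\top x]_+|:\ c\in\mathbb R,\ x\in\operatorname{conv}(X_0\cup-X_0)\big\}.$$

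**Proposition 4.1.** *There is an absolute constant $C$ such that $\mathbb E[d(Q,P)]\le C\omega$. For $x,x'\in X_0$ and distributions $\mu,\nu,\rho$ with finite means,*

$$|(\mu-\nu)\ell_{x,\rho}|\le\phi(0)d(\mu,\nu),\qquad|\mathcal R_\mu(x)-\mathcal R_\nu(x)|\le\phi(0)d(\mu,\nu), \tag{14}$$

$$\|\xi^\top(x-x')\|_P\le\|\xi^\top(x-x')\|_Q+4d(Q,P). \tag{15}$$

The proof is in Appendix A.

It remains to recover a return from its loss. Work with functions on the $T$ observations, modulo constants. For such a function $Y$, with empirical distribution function $F_Y$, and for $\chi:[0,1]\to\mathbb R$, let

$$\mathcal T_\chi Y=\int\chi(F_Y(t))\,1\{Y>t\}\,dt,$$

where the integral is over any bounded interval containing the values of $Y$. This operation multiplies the $i$th spacing of the order statistics of $Y$ by $\chi(i/T)$. In particular, $\mathcal T_\phi$ preserves the order of the observations. Modulo constants,

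$$\mathcal T_1Y=Y,\qquad\mathcal T_\chi\mathcal T_\phi Y=\mathcal T_{\chi\phi}Y,\qquad\ell_{x,Q}=-\mathcal T_\phi(\xi^\top x). \tag{16}$$

**Lemma 4.2.** *If $|\chi|\le B$ and $\chi$ is $L$-Lipschitz, then $\|\mathcal T_\chi Y-\mathcal T_\chi Z\|_Q\le(B+L)\|Y-Z\|_Q$.*

*Proof.* Let $e(t)=Q|1\{Y>t\}-1\{Z>t\}|$. Since $|F_Y(t)-F_Z(t)|\le e(t)$,

$$Q\big|\chi(F_Y(t))1\{Y>t\}-\chi(F_Z(t))1\{Z>t\}\big|\le(B+L)e(t).$$

Integrate, use $\int e(t)\,dt=Q|Y-Z|$, and minimize over constant shifts of $Z$. □

**Theorem 4.3.** *Let $\phi$ be Lipschitz with $\phi(1)>0$. There is a constant $C$, depending only on $\phi$, such that*

$$\mathbb E\|X-X'\|_P\le C\sqrt k\,\omega. \tag{17}$$

*Moreover, there is a random variable $K\ge0$ with $\mathbb P[K>t]\le C\omega/t$ for all $t>0$ such that, almost surely, every $x\in X_0$ satisfies*

$$\|\xi^\top x-X\|_P\le C\Big(K+\sqrt{TK\big(\mathcal R_Q(x)-v(Q)\big)}\Big). \tag{18}$$

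*Proof.* Lemma 4.2 with $\chi=1/\phi$, together with (16), gives

$$\|Y-Z\|_Q\le C\|\mathcal T_\phi Y-\mathcal T_\phi Z\|_Q. \tag{19}$$

The distribution functions of $X'$ under $Q$ and $Q'$ differ by at most $k/T$. By (5), $\ell_{Q'}+\mathcal T_\phi X'$ is therefore a $(Ck/T)$-Lipschitz function of $X'$. Hence

$$\|X-X'\|_Q\le C\|\ell_Q-\ell_{Q'}\|_Q+C\frac kT\|X'\|_Q.$$

Proposition 4.1 gives $b\le u\le C\omega$. Also, $\mathbb E\|X'\|_Q\le\mathbb E[M]\le\sqrt T\,\omega$. Now (17) follows from (9) and (15).

For (18), take $K=K_0+d(Q,P)+\omega$ and $\varepsilon=\mathcal R_Q(x)-v(Q)$. If $\varepsilon\le K/2$, apply (11) to $\ell_{x,Q}$ and $\ell_Q$, and then use (19) and (15). If $\varepsilon>K/2$, the left-hand side of (18) is at most $2\mathbb E[M]\le2\sqrt T K\le2\sqrt{2TK\varepsilon}$. □

Theorem 4.3 covers the exponential spectra $\phi(s)\propto e^{-\gamma s}$, $\gamma\ge0$, and the mean–Gini spectra $\phi(s)=1+\gamma(1-2s)$, $0\le\gamma<1$. It also yields a counterpart, for solutions, of the estimate for optimal values in [8, Theorem 3.4].

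**Corollary 4.4** (unknown disturbances). *In Theorem 4.3, let $X_0$ lie in the Euclidean unit ball. Almost surely, the following holds for all $\delta\ge0$ and all vectors $h_i$ with $T^{-1}\sum_i|h_i|^2\le\delta^2$. Every portfolio $\tilde x$ that is optimal for the data $\xi_i+h_i$ satisfies*

$$\|\xi^\top\tilde x-X\|_P\le C\big(K+\sqrt{TK\delta}\big).$$

*Proof.* The disturbance changes the sample risk of each portfolio by at most $\phi(0)\delta$. Hence $\mathcal R_Q(\tilde x)-v(Q)\le2\phi(0)\delta$, and (18) applies. □

The next two examples show that the orders in (9) and (17) cannot be improved in general. In both, $c$ denotes positive absolute constants.

**Example 4.1** (dependence on $k/T$). Let $\phi$ be as in Theorem 4.3 and let $T$ be odd. Consider all long-only portfolios of two assets with returns $-1_A$ and $-\Psi(1/2)$, where $P(A)=1/2$. Then $\mathbb E\|X-X'\|_P\ge c\sqrt{k/T}$.

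*Detail.* The risky asset is chosen exactly when $Q(A)<1/2$. Code the observations by $\pm1$. With probability at least $c\sqrt{k/T}$, the sum of the $T-k$ common signs is smaller than $\sqrt k$ in absolute value. With probability at least $c$, one of the two remaining blocks has sum at least $\sqrt k$ and the other at most $-\sqrt k$. The two choices then differ, and $\|X-X'\|_P=1/2$. □

**Example 4.2** (dependence on dimension). Let $\phi\equiv1$, let $X_0$ be the unit simplex, and let $n\ge2$ assets have independent standard normal returns. Then $b$ and $\omega$ are $O(\sqrt{\log n/T})$, whereas

$$\mathbb E\|X-X'\|_P\ge c\min\big\{1,\sqrt{k\log n/T}\big\}.$$

*Detail.* The asset with the largest sample mean is chosen. With $\varepsilon=k/T$, the normalized vectors of sample means are $G$ and $(1-\varepsilon)G+\sqrt{2\varepsilon-\varepsilon^2}\,H$, where $G$ and $H$ are independent standard normal vectors. If the two largest coordinates of $G$ differ by at most $\sqrt\varepsilon$, their order is reversed with probability at least $c$.

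Given the second largest coordinate $y$, the largest is a standard normal variable conditioned to exceed $y$. Its hazard rate is at least $y$. Finally, $y\ge c\sqrt{\log n}$ with probability at least $c$. □

**4.2. Estimated constraints.** Constraints on expected return or on risk are also estimated from the data. For mixed CVaRs $\mathcal R^0,\dots,\mathcal R^p$ with spectra $\phi_0,\dots,\phi_p$, consider

$$\min_{x\in X_0}\mathcal R^0_Q(x)\quad\text{subject to}\quad\mathcal R^j_Q(x)\le\beta_j,\quad j=1,\dots,p. \tag{20}$$

A constraint on expected return corresponds to $\phi_j\equiv1$. The old solution may now become infeasible, so $\psi$ has no sign. Nevertheless, the square-root law holds on average over the levels $\beta$.

**Theorem 4.5.** *In the bounded long-only case, let $\phi_0,\dots,\phi_p$ be Lipschitz with $\phi_0(1)>0$. Suppose that for some $a>0$, $\beta^0\in\mathbb R^p$, and $\hat x\in X_0$,*

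$$\mathcal R^j_P(\hat x)\le\beta^0_j-a,\qquad j=1,\dots,p.$$

*Let $\beta$ be uniform on $\beta^0+[0,a]^p$ and independent of the data. Let $x(\beta,Q)$ solve (20), and let it be any point of $X_0$ if (20) is infeasible. Then*

$$\mathbb E\big\|\xi^\top\big(x(\beta,Q)-x(\beta,Q')\big)\big\|_P\le C\sqrt{k\log(2n)/T},$$

*where $C$ depends only on $a$, $p$, and the spectra.*

*Proof.* Put $B=\max_j\phi_j(0)$, $\Lambda=4/a$, $\theta=\sqrt{k/T}$, and $\bar\omega=\sqrt{\log(2n)/T}$.

*Step 1: exact penalty.* Define

$$v(\beta,Q)=\min_{x\in X_0}\Big\{\mathcal R^0_Q(x)+\Lambda\sum_{j=1}^p[\mathcal R^j_Q(x)-\beta_j]_+\Big\}. \tag{21}$$

If $Bd(Q,P)\le a/2$, then $\hat x$ satisfies the constraints in (20) with margin $a/2$. All risks lie in $[-1,1]$, so the Lagrange multipliers sum to at most $\Lambda$. Every solution of (20) then solves (21). The opposite event has probability at most $C\bar\omega$, and returns are bounded. We may therefore assume that $x(\beta,Q)$ always solves (21).

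The function $v(\cdot,Q)$ is convex on $\mathbb R^p$. Select a subgradient $-y$, so that $y=y(\beta,Q)\in[0,\Lambda]^p$, and put $y_0=1$. With unit vectors $e_j$, let

$$D_{j,h}v=v(\beta+he_j,Q)-2v(\beta,Q)+v(\beta-he_j,Q).$$

This quantity is nonnegative, and its integral over $\beta_j\in\mathbb R$ is at most $\Lambda h^2$. Thus, for $h$ independent of $\beta$,

$$\mathbb E_\beta[D_{j,h}v]\le\Lambda h^2/a. \tag{22}$$

Let $x=x(\beta,Q)$, and let $\ell^j$ be the loss (5) of $\mathcal R^j$ at $(x,Q)$. Define $\ell_Q$ as $\sum_{j=0}^py_j\ell^j$ plus the constant for which $Q\ell_Q=v(\beta,Q)$.

*Step 2: repairing the old solution.* Let $R$ result from resampling $m\le2k$ observations. Put

$$\delta=Bd(Q,R),\qquad\eta_j=(R-Q)\ell^j,\qquad w=\frac{1-\theta}{\theta}(\eta_1,\dots,\eta_p).$$

By (14), $|\eta_j|\le\delta$. Let $z$ solve (21) at $(\beta-w,Q)$. Convexity, (6), and (14) give

$$\mathcal R^j_R((1-\theta)x+\theta z)\le(1-\theta)\big(\mathcal R^j_Q(x)+\eta_j\big)+\theta\big(\mathcal R^j_Q(z)+\delta\big).$$

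Substituting this portfolio into (21) and using the convexity of $[\cdot]_+$, we obtain

$$v(\beta,R)\le(1-\theta)\big(v(\beta,Q)+\eta_0\big)+\theta v(\beta-w,Q)+C\theta\delta.$$

The function $w\mapsto v(\beta-w,Q)-v(\beta,Q)-y^\top w$ is convex and nonnegative. Our vector $w$ lies in the convex hull of the points $\pm he_j$ with $h=p\delta/\theta$. The value of the function at $w$ is therefore at most $\sum_jD_{j,h}v$. Since $(R-Q)\ell_Q=\sum_{j=0}^py_j\eta_j$, it follows that

$$[\psi(Q,R)]_-\le C\theta\delta+\theta\sum_jD_{j,h}v.$$

Boundedness of the returns gives $\delta\le Ck/T=C\theta^2$. Proposition 4.1, applied to the two blocks of $m$ observations, gives $\mathbb E[\delta]\le C\theta\bar\omega$. As $\delta$ does not depend on $\beta$, (22) yields

$$\mathbb E[\psi]_-\le C\,\mathbb E[\theta\delta+\delta^2/\theta]\le C\theta^2\bar\omega.$$

By (14), $|b|\le C\bar\omega$ for every $\beta$. Lemma 3.1 and the identity $|\psi|=\psi+2[\psi]_-$ now give $\mathbb E|\psi|\le C(k/T)\bar\omega$. Inequality (10) does not require A1. Averaging it over $\beta$ gives

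$$\mathbb E\|\ell_Q-\ell_{Q'}\|_Q\le C\sqrt k\,\bar\omega. \tag{23}$$

*Step 3: recovering the return.* Let $v'=v(\cdot,Q')$ and $y'=y(\beta,Q')$. The functions $v$ and $v'$ differ by at most $C\theta^2$. Comparing subgradients with difference quotients of step $\theta$ gives

$$\theta|y_j-y'_j|\le D_{j,\theta}v+D_{j,\theta}v'+C\theta^2.$$

By (22), $\mathbb E|y-y'|\le C\theta$.

The function $\phi_y=\sum_{j=0}^py_j\phi_j$ is Lipschitz and at least $\phi_0(1)$, uniformly in $y$. Hence (19) holds for $\phi_y$. Let $X$ and $X'$ be the two optimal returns. Modulo constants, $\ell_Q=-\mathcal T_{\phi_y}X$. Also, $\ell_{Q'}+\mathcal T_{\phi_y}X'$ is a function of $X'$ with Lipschitz constant at most $C(|y-y'|+\theta^2)$. Since $\|X'\|_Q\le1$,

$$\|X-X'\|_Q\le C\big(\|\ell_Q-\ell_{Q'}\|_Q+|y-y'|+\theta^2\big).$$

The theorem follows from (23) and (15). □

**4.3. Which risk measures are noise stable?** For a given mixed CVaR, let $s(n,T,k)$ be the supremum of $\mathbb E\|X-X'\|_P$ in (12) over all distributions, feasible sets, and selections in the bounded long-only case. Call $\mathcal R$ *noise stable* if, for every $n$, $s(n,T,k)\to0$ as $k/T\to0$.

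**Theorem 4.6.** *A mixed CVaR with a bounded spectrum is noise stable if and only if the spectrum is continuous and positive on $(0,1)$. More precisely:*

*(a) Under this condition, $s(n,T,k)\to0$ whenever $k\log(2n)/T\to0$.*

*(b) If the condition fails, then $\liminf_{\varepsilon\downarrow0}\liminf_{T\to\infty}s(4,T,\lceil\varepsilon T\rceil)>0$.*

*(c) For $\mathcal R=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, $\liminf_{T\to\infty}s(4,T,1)>0$.*

*Proof.* Parts (b) and (c) are proved in Appendix B. For (a), fix $\eta>0$. There is a Lipschitz function $\chi$ such that

$$|1-\chi(t)\phi(t)|\min\{t,1-t\}\le\eta,\qquad t\in[0,1].$$

Indeed, it suffices to approximate $1/\max\{\phi,\kappa\}$ uniformly, for a small $\kappa>0$.

Since $\|1\{Y>t\}\|_Q=\min\{F_Y(t),1-F_Y(t)\}$, every $Y$ with values in $[-1,1]$ satisfies

$$\|Y-\mathcal T_\chi\mathcal T_\phi Y\|_Q=\|\mathcal T_{1-\chi\phi}Y\|_Q\le2\eta.$$

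Let $m_\phi$ be the modulus of continuity of $\phi$. Then $\ell_{Q'}+\mathcal T_\phi X'$ is an $m_\phi(k/T)$-Lipschitz function of $X'$. Lemma 4.2 gives

$$\|X-X'\|_Q\le4\eta+C_\eta\big(\|\ell_Q-\ell_{Q'}\|_Q+m_\phi(k/T)\big).$$

By (9) and Proposition 4.1, the upper limit of $s(n,T,k)$ is at most $4\eta$. Let $\eta\to0$. □

In terms of (4), the condition says that $\lambda$ has no atom in $(0,1)$ and that $1$ belongs to its support. Thus no finite mixture of CVaRs other than $-\mathbb E[X]$ is noise stable, and adding a multiple of the expected loss to CVaR does not restore stability. This is consistent with Theorem 3.3. For these measures, very different returns can have almost the same loss (5).

## 5. Conclusions

For sample average problems with i.i.d. data, the optimism of a solution controls the sensitivity of its loss to new observations (Theorem 3.3). When the expected uniform deviation is finite, sampling also supplies an approximate quadratic growth condition (Theorem 3.4). For mixed CVaRs with Lipschitz spectra bounded away from zero, both statements pass to optimal portfolio returns (Theorem 4.3), and the order of the sensitivity bound is attained. Among bounded spectra, continuity and positivity are exactly what noise stability requires (Theorem 4.6).

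Three restrictions should be noted. Theorem 4.5 is an average over constraint levels and is not claimed for each level. The negative results concern uniform bounds, and their feasible sets depend on $T$. Mean absolute deviation and semideviation, which are centered at the sample mean, are not treated.

## Appendix A. Proof of Proposition 4.1

Shifting $c$, we may replace $\xi$ by $\bar\xi$ in the definition of $d$. Subtracting a constant, we may use the functions

$$f_{x,c}=[c-\bar\xi^\top x]_+-[c]_+.$$

They are 1-Lipschitz in each of $\bar\xi^\top x$ and $c$. Let $M_i$ be the value of $M$ at $\xi_i$. The value $f_{x,c}(\xi_i)$ does not change when $c$ is replaced by its projection $c_i$ onto $[-M_i,M_i]$.

The class contains the zero function. Gaussian symmetrization and the Sudakov–Fernique comparison inequality [12], applied conditionally on the sample, therefore give

$$\mathbb E[d(Q,P)]\le\frac CT\,\mathbb E\sup_{x,c}\sum_ig_if_{x,c}(\xi_i)\le\frac CT\Big(\mathbb E\max_{x\in X_0}\Big|\sum_ig_i\bar\xi_i^\top x\Big|+\mathbb E\sup_c\sum_ig_ic_i\Big).$$

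Discard the zero values of $M_i$ and order the others increasingly. Then the ratios $|c_i|/M_i\in[0,1]$ are nonincreasing, and all $c_i$ have the same sign. Summation by parts bounds the last supremum by $\max_j|\sum_{i\le j}g_iM_i|$. By Doob's inequality, its mean is at most $2\sqrt{T\,\mathbb E[M^2]}$. Hence $\mathbb E[d(Q,P)]\le C\omega$.

As a function of $t=\xi^\top x$, the loss (5) equals a constant plus

$$-\phi(1)t+\int\big([c-t]_+-[c]_+\big)\,d\kappa(c),$$

where $\kappa$ is a positive measure of mass $\phi(0)-\phi(1)$. Letting $c\to\infty$ in the definition of $d$ shows that $|(\mu-\nu)\xi^\top x|\le d(\mu,\nu)$. This proves the first inequality in (14), and the second follows from (6).

Finally, with $z=(x-x')/2$,

$$|\xi^\top(x-x')-2c|=2[c-\xi^\top z]_++2[-c+\xi^\top z]_+,$$

which gives (15). □

## Appendix B. Counterexamples

Let $A\subset A'$ be events of probabilities $a<a'$. Take four assets with returns $0$, $-1$, $-1_A$, and $-1_{A'}$. They are comonotone, and on the unit simplex

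$$\mathcal R_Q(x)=x_2+x_3\Psi(Q(A))+x_4\Psi(Q(A')). \tag{24}$$

This function is linear in $x$. In both constructions, $X_0$ is the convex hull of finitely many portfolios $x^j$. If one of them is strictly better than the others, it is the unique solution of (12).

**Proof of Theorem 4.6(b).** Put $Y_0=\phi(a')1_A$ and $Y_1=\phi(a)1_{A'}$. There is a sequence of pairs $a<a'$ of continuity points of $\phi$ in $(0,1)$ along which

$$\phi(a)^2a(1-a)\to\sigma_0^2>0,\qquad\phi(a')^2(a'-a)\to0,\qquad\|Y_0-Y_1\|_P\to d_0>0. \tag{25}$$

If $\phi$ jumps at $\alpha\in(0,1)$, take $a\uparrow\alpha$ and $a'\downarrow\alpha$. If $\phi$ vanishes somewhere in $(0,1)$, take a constant sequence with $\phi(a)>0=\phi(a')$.

Let $B=\phi(0)$ and $\gamma=1/(2B+3)$, and fix an integer $N\ge1$. For $j=0,\dots,N$, put

$$u_j=j/N,\qquad W_j=u_j1_A+Y_{j\bmod2},\qquad c_j=B+1-\mathcal R(-W_j)+\frac{u_j^2}{2\sqrt T},$$

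where $\mathcal R$ is evaluated under $P$. Since $0\le c_j\le B+2$, there is a long-only portfolio $x^j$ with return $-\gamma(W_j+c_j)$.

Fix $\varepsilon\in(0,1/2)$ and let $k=\lceil\varepsilon T\rceil$. The function $\Psi$ is differentiable at $a$ and $a'$. By (24) and the central limit theorem,

$$\sqrt T\big(\gamma^{-1}\mathcal R_Q(x^j)-B-1\big)\ \Longrightarrow\ \frac{u_j^2}{2}+u_jG+H_{j\bmod2}. \tag{26}$$

Here $G,H_0,H_1$ are jointly normal and centered, with

$$\operatorname{Var}G=\phi(a)^2a(1-a),\qquad\operatorname{Var}(H_0-H_1)\le B^2\phi(a')^2(a'-a).$$

The convergence is joint in $j$ and in the two samples. The variable $G'$ corresponding to $Q'$ has correlation $1-\varepsilon$ with $G$.

The limit in (26) has a unique minimizer almost surely, because the difference of any two of its entries is a possibly degenerate normal variable with nonzero mean. Let $j$ and $j'$ be the optimal indices for $Q$ and $Q'$. They are unique with probability tending to one, and then

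$$\|X-X'\|_P\ge\gamma\big(\|Y_0-Y_1\|_P\,1\{j-j'\text{ is odd}\}-|u_j-u_{j'}|\big).$$

First let $T\to\infty$, and then pass to the limit in (25). The difference $H_0-H_1$ disappears. Hence $u_j$ and $u_{j'}$ become the grid points nearest to $-G$ and $-G'$, which now have variance $\sigma_0^2$. In particular, $\mathbb E|u_j-u_{j'}|\le\sigma_0\sqrt{2\varepsilon}+1/N$.

Next let $N\to\infty$. On $(0,1)^2$, the indicator that the two nearest indices have different parity is a checkerboard function, which converges weak-$*$ to $1/2$. Since $(G,G')$ has a density,

$$\liminf_{T\to\infty}s(4,T,\lceil\varepsilon T\rceil)\ge\gamma\Big(\frac{d_0}{2}\,\mathbb P[-G,-G'\in(0,1)]-\sigma_0\sqrt{2\varepsilon}\Big).$$

The right-hand side has a positive limit as $\varepsilon\downarrow0$. □

**Proof of Theorem 4.6(c).** Here $\Psi(t)=\min\{t/\alpha,1\}$. Take $a=\alpha/2$, $a'=(1+\alpha)/2$, $Y_0=1$, and $Y_1=1_{A'}$. For $j=0,\dots,T$, let $u_j=j/T$, and let $x^j$ be the long-only portfolio with return

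$$-\tfrac13\Big(\alpha u_j1_A+\tfrac12(1-u_j)^2+Y_{j\bmod2}\Big).$$

With probability tending to one, $Q(A)\le\alpha\le Q(A')$, and the same holds for $Q'$. On this event,

$$3\mathcal R_Q(x^j)=u_jQ(A)+\tfrac12(1-u_j)^2+1,$$

whose unique minimizer is $u_j=1-Q(A)$. Resampling one observation changes $Q(A)$ by $\pm1/T$ with probability $2a(1-a)$. This changes the parity of the optimal index, so that $\|X-X'\|_P\ge(1-a'-1/T)/3$. Therefore

$$\liminf_{T\to\infty}s(4,T,1)\ge\tfrac23\,a(1-a)(1-a')>0.\qquad\square$$
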